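# Stepsize thresholds of adaptive proximal gradient algorithms for multiobjective composite optimization: the role of the number of objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how large the constant $c_0$ may be in the stepsize test of the adaptive algorithms AMPG1 and AMPG2 of Hoai, Khanh and Yao, whose analysis requires $c_0<1/2$. We consider $m$ objectives in arbitrary dimension. Each is bounded below and is the sum of a convex function with Lipschitz gradient and a proper, closed, convex function. The *threshold* is the supremum of the constants for which the steps always tend to zero. For AMPG1 it equals $1$ for every $m$. For AMPG2 it depends on the number of objectives: it equals $\sqrt2$ for $m=1$, is strictly smaller for $m\ge2$, and always lies between $\gamma_m=1+1/(m+\sqrt{m^2+1})$ and $1+C/\sqrt m$. If the differentiable terms are only required to be convex along the steps taken, the threshold of AMPG2 is exactly $\gamma_m$ for every $m$. The upper bounds come from periodic orbits that attract open sets of starting points.

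*Keywords:* multiobjective composite optimization, proximal gradient method, adaptive stepsize, periodic orbit

## 1. Introduction

Multiobjective gradient methods usually inherit their stepsize constants from their scalar counterparts. We examine whether this remains valid for adaptive stepsizes applied to

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=G_j+H_j. \tag{P}$$

The first assumption below holds throughout, and the second describes the convex case.

**Assumption 1.** Each $G_j:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, each $H_j$ is proper, closed and convex, and $\operatorname{dom}F=\bigcap_j\operatorname{dom}H_j\neq\emptyset$.

**Assumption 2.** Each $G_j$ is convex and each $F_j$ is bounded below.

Tanabe et al. [2] introduced the proximal gradient method for (P). It admits fixed stepsizes in $(0,2/L)$, whatever $m$ is. Recently, Hoai, Khanh and Yao [1] proposed the algorithms AMPG$\ell$, $\ell=1,2$, which need neither $L$ nor a line search. They increase the stepsize $t_k$ when

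$$t_kB_\ell(x^{k+1},x^k)\le c_0\|x^{k+1}-x^k\|^2 \tag{1.1}$$

and reduce it otherwise, where

$$B_1(x,y)=\max_j|\langle\nabla G_j(x)-\nabla G_j(y),x-y\rangle|,\qquad B_2(x,y)=\max_j\|\nabla G_j(x)-\nabla G_j(y)\|\,\|x-y\|.$$

Convergence is proved in [1] for $c_0<1/2$, by one argument for both algorithms and all $m$.

For a single objective, such constants have been enlarged several times. Malitsky and Mishchenko raised the constant $1/2$ of their rule [3] to $1/\sqrt2$, and to any number below $1$ at the price of slower stepsize growth [4]. The rule of [1] follows Hoai et al. [5] and Hoai and Thai [6]. The latter allow $c_0<1$ for a class containing the convex functions with Lipschitz gradient, and $c_0<2$ for quadratics. Tupitsa [8] obtains large mean stepsizes by also using objective values. For smooth multiobjective problems, Hoai and Yen [7] give rules based on gradient differences, and Jiang [9] gives rules that use objective values. We know of no earlier result determining the limits of (1.1) or showing that they depend on $m$.

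**Main contributions:** Let $\tau_\ell(m)$ be the supremum of the $c_0$ for which AMPG$\ell$ satisfies $\|x^{k+1}-x^k\|\to0$ on every problem with $m$ objectives obeying Assumptions 1 and 2. The dimension, the starting point and the remaining parameters are arbitrary. Put

$$\gamma_m=1-m+\sqrt{m^2+1}=1+\frac1{m+\sqrt{m^2+1}}.$$

We prove that, for an absolute constant $C$,

$$\tau_1(m)=1,\qquad \tau_2(1)=\sqrt2,\qquad \gamma_m\le\tau_2(m)\le\min\Big\{1.397,\ 1+\frac C{\sqrt m}\Big\}\quad(m\ge2). \tag{1.2}$$

Thus AMPG2 tolerates a larger constant than AMPG1 for every $m$, but its advantage vanishes as objectives are added. The largest constant valid for all $m$ is exactly $1$ for both algorithms. The upper bounds hold already for $C^\infty$ strongly convex objectives with $H_j=0$.

We also show that if convexity of $G_j$ is assumed only on the segments $[x^k,x^{k+1}]$, the threshold of AMPG2 is exactly $\gamma_m$. The exact value of $\tau_2(m)$ for $m\ge2$ remains open.

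**Organization of the paper:** Section 2 recalls the algorithms and derives the basic inequalities. Sections 3 and 4 prove convergence for $c_0\le1$ and up to $\gamma_m$, respectively. Section 5 constructs periodic orbits in low dimension, Section 6 treats many objectives, and Section 7 concludes.

## 2. Preliminaries

Inequalities between vectors are componentwise. A point $x\in\operatorname{dom}F$ is *weakly Pareto optimal* if no $u$ satisfies $F(u)<F(x)$, and *Pareto optimal* if $F(u)\le F(x)$ implies $F(u)=F(x)$. It is *Pareto stationary* if $\max_jF_j'(x;d)\ge0$ for all $d$. Define

$$\psi_x(u)=\max_j\{\langle\nabla G_j(x),u-x\rangle+H_j(u)-H_j(x)\},\qquad \rho(x,t)=\arg\min_u\Big\{\psi_x(u)+\frac{\|u-x\|^2}{2t}\Big\}.$$

**Lemma 2.1** ([2, Lemmas 2.2 and 3.2]). *A point $x\in\operatorname{dom}F$ is Pareto stationary if and only if $\rho(x,t)=x$. Such a point is weakly Pareto optimal if all $F_j$ are convex, and Pareto optimal if all $F_j$ are strictly convex.*

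We state the method of [1] without its stopping rule and without an upper bound on $c_0$.

**Algorithm 2.1 (AMPG$\ell$).**

- **Step 0.** Take $x^0\in\operatorname{dom}F$, $t_0>0$, $0<c_1<c_0$ and a summable positive sequence $\{\varepsilon_k\}$. Set $k=0$.
- **Step 1.** Set $x^{k+1}=\rho(x^k,t_k)$.
- **Step 2.** If (1.1) holds, set $t_{k+1}=(1+\varepsilon_k)t_k$. Otherwise set $t_{k+1}=c_1\|x^{k+1}-x^k\|^2/B_\ell(x^{k+1},x^k)$. Increase $k$ and return to Step 1.

The next lemma combines [1, Lemmas 3.3 and 3.4], which do not need $c_0<1/2$.

**Lemma 2.2.** *There is $\hat k$ such that (1.1) holds for all $k\ge\hat k$, and $\{t_k\}_{k\ge\hat k}$ increases to a finite limit $t^*$.*

*Proof.* Since $B_\ell(x,y)\le L\|x-y\|^2$, we have $t_k\ge\min\{t_0,c_1/L\}$. Each failure of (1.1) multiplies the stepsize by less than $c_1/c_0$. All other iterations together multiply it by at most $\prod_k(1+\varepsilon_k)<\infty$. Hence there are finitely many failures and the stepsizes are bounded. □

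We write

$$r^k=\frac{x^k-x^{k+1}}{t_k},\qquad y_j^k=\nabla G_j(x^k)-\nabla G_j(x^{k+1}),$$

$$D_j^k=G_j(x^{k+1})-G_j(x^k)-\langle\nabla G_j(x^k),x^{k+1}-x^k\rangle.$$

The optimality condition of Step 1 is

$$\psi_{x^k}(u)-\psi_{x^k}(x^{k+1})\ge\langle r^k,u-x^{k+1}\rangle\quad\text{for all }u. \tag{2.1}$$

Taking $u=x^k$ gives $\psi_{x^k}(x^{k+1})\le-t_k\|r^k\|^2$. Therefore, for every $j$,

$$F_j(x^k)-F_j(x^{k+1})\ge-\psi_{x^k}(x^{k+1})-D_j^k\ge t_k\|r^k\|^2-D_j^k. \tag{2.2}$$

**Lemma 2.3.** *(i) For each $k$ and $u\in\operatorname{dom}F$ there is an index $i$ with*

$$\langle\nabla G_i(x^{k+1}),u-x^{k+1}\rangle+H_i(u)-H_i(x^{k+1})\ge\langle r^k-y_i^k,u-x^{k+1}\rangle. \tag{2.3}$$

*(ii) For each $k$ there is an index $i$ with $\|r^{k+1}\|\le\|r^k-y_i^k\|$.*

*(iii) If $r^k\to0$ and $\{F(x^k)\}$ is bounded above, every cluster point of $\{x^k\}$ is Pareto stationary.*

*Proof.* (i) Let $i$ attain the maximum in $\psi_{x^k}(u)$. Then the left side of (2.1) is at most $\langle\nabla G_i(x^k),u-x^{k+1}\rangle+H_i(u)-H_i(x^{k+1})$. This gives (2.3).

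(ii) Take $u=x^{k+2}$. The left side of (2.3) is at most $\psi_{x^{k+1}}(x^{k+2})\le-t_{k+1}\|r^{k+1}\|^2$. Hence $\|r^{k+1}\|^2\le\langle r^k-y_i^k,r^{k+1}\rangle$, and the Cauchy–Schwarz inequality applies.

(iii) A cluster point $\bar x$ lies in $\operatorname{dom}F$ by lower semicontinuity. Fix $u\in\operatorname{dom}F$ and take a subsequence along which $x^{k+1}\to\bar x$ and the index in (2.3) is constant. Since $r^k\to0$, $y_i^k\to0$ and $H_i$ is closed, we obtain $\psi_{\bar x}(u)\ge0$. Thus $\rho(\bar x,t)=\bar x$. □

## 3. The convergence of AMPG$\ell$ for $c_0\le1$

As in [1, 7], $G_j$ is *Quacavex* if $s\mapsto\langle\nabla G_j(u+s(v-u)),v-u\rangle$ is quasiconvex on $[0,1]$ for all $u,v\in\operatorname{dom}F$. Convex functions are Quacavex. The following proof adapts the descent arguments of [1, 6], with one additional estimate for the endpoint $c_0=1$.

**Theorem 3.1.** *Let $\ell\in\{1,2\}$ and $c_0\le1$. Suppose that all $G_j$ are Quacavex and that some $F_j$ is bounded below.*

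*(i) The sequence $\{F(x^k)\}_{k\ge\hat k}$ is nonincreasing, $\sum_k\|x^{k+1}-x^k\|^2<\infty$, and all cluster points of $\{x^k\}$ are Pareto stationary.*

*(ii) Suppose also that all $G_j$ are convex and that $T=\{z:F(z)\le F(x^k)\text{ for all }k\ge\hat k\}$ is nonempty. Then $\{x^k\}$ converges to a weakly Pareto optimal point $x^*$, and $\min_j(F_j(x^K)-F_j(x^*))=\mathcal O(1/K)$.*

*Proof.* (i) For $k\ge\hat k$ we have $D_j^k=\int_0^1\phi(s)\,ds$, where

$$\phi(s)=\langle\nabla G_j(x^k+s(x^{k+1}-x^k))-\nabla G_j(x^k),x^{k+1}-x^k\rangle.$$

Quasiconvexity and (1.1) give $\phi(s)\le\max\{0,\phi(1)\}\le t_k\|r^k\|^2$. Lipschitz continuity gives $\phi(s)\le Lt^*s\,t_k\|r^k\|^2$. Hence

$$D_j^k\le(1-\kappa)t_k\|r^k\|^2,\qquad \kappa=\int_0^1(1-Lt^*s)_+\,ds>0.$$

By (2.2), every objective decreases by at least $\kappa t_k\|r^k\|^2$. Summation and Lemma 2.3(iii) prove (i).

(ii) For $z\in T$, convexity gives $\psi_{x^k}(z)\le-\min_j(F_j(x^k)-F_j(z))$. Combining this with (2.1) for $u=z$ and the first inequality of (2.2) for $j=1$, we get

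$$\|x^{k+1}-z\|^2+2t_k\min_j(F_j(x^k)-F_j(z))\le\|x^k-z\|^2+\|x^{k+1}-x^k\|^2+2t^*(F_1(x^k)-F_1(x^{k+1})).$$

The last two terms are summable, so $\|x^k-z\|$ converges for every $z\in T$. Consequently a cluster point $x^*$ exists. It belongs to $T$ by lower semicontinuity, so it is the limit. It is weakly Pareto optimal by (i) and Lemma 2.1. For $z=x^*$, the minima on the left are nonnegative, nonincreasing and summable, which gives the rate. □

## 4. The convergence of AMPG2 for constants larger than 1

For $c_0>1$ an individual objective may increase. We therefore work with the sum of the objectives and apply Lemma 2.3(ii) to one of them. For $m=1$, the identity in (4.1) below is the one used in [4, Section 2.1]. Put

$$Q(b)=m-(m-1)b-\frac{b^2}2.$$

This function decreases on $[0,\infty)$ and vanishes at $\gamma_m$.

**Theorem 4.1.** *Let all $F_j$ be bounded below and let $\{x^k\}$ be generated by AMPG2. Assume one of the following:*

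- *(a) $c_0<\gamma_m$ and each $G_j$ is convex on every segment $[x^k,x^{k+1}]$;*
- *(b) $c_0\le\gamma_m$ and each $G_j$ is convex.*

*Then $\sum_k\|x^{k+1}-x^k\|^2<\infty$, so that $\min_{k<K}\|x^{k+1}-x^k\|=\mathcal O(1/\sqrt K)$. Moreover, $\{F(x^k)\}$ converges and all cluster points of $\{x^k\}$ are Pareto stationary. In case (b) they are weakly Pareto optimal, and if all $G_j$ are strongly convex, $\{x^k\}$ converges to a Pareto optimal point.*

*Proof.* Set $\vartheta=0$ in case (a) and $\vartheta=1/(2L)$ in case (b). Convexity on the segment, or the standard inequality for convex functions with Lipschitz gradient, gives

$$D_j^k\le t_k\langle y_j^k,r^k\rangle-\vartheta\|y_j^k\|^2.$$

For $k\ge\hat k$, the test (1.1) says that $\max_j\|y_j^k\|=b_k\|r^k\|$ with $b_k\in[0,c_0]$. Thus $\|r^k\|^2-\langle y_j^k,r^k\rangle\ge(1-b_k)\|r^k\|^2$ for every $j$. For the index $i$ of Lemma 2.3(ii) we use instead

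$$\|r^k\|^2-\langle y_i^k,r^k\rangle=\frac{\|r^k\|^2-\|y_i^k\|^2+\|r^k-y_i^k\|^2}2\ge\frac{(1-b_k^2)\|r^k\|^2+\|r^{k+1}\|^2}2. \tag{4.1}$$

Define $V_k=\sum_jF_j(x^k)+\frac{t_{k-1}}2\|r^k\|^2$. Summing (2.2) over $j$ yields, for $k>\hat k$,

$$V_k-V_{k+1}\ge\Big(t_kQ(b_k)+\vartheta b_k^2-\frac{t_k-t_{k-1}}2\Big)\|r^k\|^2.$$

In both cases $Q\ge0$ on $[0,c_0]$, and $t_{\hat k}Q(b)+\vartheta b^2$ has a positive minimum there. Since $t_k-t_{k-1}\to0$, the coefficient of $\|r^k\|^2$ is eventually bounded below by a positive number. As $V_k$ is bounded below, $\sum_k\|r^k\|^2<\infty$.

Next, $F_j(x^{k+1})\le F_j(x^k)+t^*\|r^k\|^2$ for $k\ge\hat k$, because $b_k<2$. Hence $F(x^k)$ converges to some $\hat F$. Lemmas 2.3(iii) and 2.1 give the assertions about cluster points.

Finally, let all $G_j$ be strongly convex, so that $\{x^k\}$ is bounded. The left side of (2.3) is at most $F_i(u)-F_i(x^{k+1})$, and its right side tends to zero. Hence no $u$ satisfies $F(u)<\hat F$. Every cluster point $\bar x$ satisfies $F(\bar x)\le\hat F$, so the midpoint of two distinct cluster points would be such a $u$. The sequence therefore converges, and its limit is Pareto optimal by Lemma 2.1. □

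## 5. Periodic orbits of AMPG$\ell$

We prescribe values and gradients at finitely many points and then interpolate. This is a standard approach to worst-case examples and cycles [10, 11]. Here it must also accommodate several objectives and a stepsize that never becomes constant.

**Definition 5.1.** Let $z^k\in\mathbb R^n$, $k\in\mathbb Z_N$, $N\ge3$, be distinct points and put $d^k=z^k-z^{k+1}$. Together with numbers $f_j^k$ and vectors $g_j^k$, $j=1,\dots,m$, they form a *cycle* if:

- **(C1)** For each $k$, some $j$ has $g_j^k=d^k$, and every $j$ with $g_j^k\ne d^k$ has $\langle g_j^k,d^k\rangle>\|d^k\|^2$.
- **(C2)** $f_j^i>f_j^k+\langle g_j^k,z^i-z^k\rangle$ for all $j$ and all $i\ne k$.

They form a *local cycle* if (C1) holds, (C2) holds for $i=k\pm1$, and the closed polygon through the $z^k$ is simple. In both cases we set

$$\beta_1=\max_{j,k}\frac{|\langle g_j^{k+1}-g_j^k,d^k\rangle|}{\|d^k\|^2},\qquad\beta_2=\max_{j,k}\frac{\|g_j^{k+1}-g_j^k\|}{\|d^k\|}.$$

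We say that an algorithm *cycles* on a problem if, from a nonempty open set of starting points, its iterates approach a nonconstant periodic sequence.

**Lemma 5.2.** *Given a cycle, let $c_0>\max\{1,\beta_\ell\}$, and let $t_0$, $c_1$ and $\{\varepsilon_k\}$ be arbitrary. Then AMPG$\ell$ cycles on a problem in $\mathbb R^{n+1}$ with $H_j=0$ and with $C^\infty$ strongly convex $G_j$ having Lipschitz gradients. For a local cycle the same holds with compactly supported $C^\infty$ functions $G_j$ that are convex on all segments $[x^k,x^{k+1}]$ of these runs.*

*Proof.* While (1.1) holds, the stepsizes are $\bar t_k=t_0\prod_{i<k}(1+\varepsilon_i)$. Multiplying the objectives by a constant and dividing the stepsizes by it preserves the iterates. We may therefore assume $\bar t_k\uparrow1$. We identify $\mathbb R^n$ with $\mathbb R^n\times\{0\}$.

**Part 1: near the cycle.** Attach to $z^k$ the quadratics

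$$q_j^k(x)=f_j^k+\langle g_j^k,x-z^k\rangle+\frac\mu2\|x-z^k\|^2.$$

Choose $\mu\in(0,1)$ and $\delta>0$ so small that $q_j^k>q_j^i$ on the ball $\mathbb B(z^k,2\delta)$ for each pair covered by (C2). Suppose for the moment that $\nabla G_j=\nabla q_j^k$ on $\mathbb B(z^k,\delta)$.

Take a small $\delta'\in(0,\delta/3)$ and let $x=z^k+e$ with $\|e\|<\delta'$. By (C1), $v=d^k+\mu e$ is one of the gradients $\nabla G_j(x)$, and $\langle\nabla G_j(x),v\rangle\ge\|v\|^2$ for all $j$. Hence $v\in\partial\psi_x(x-tv)$, that is, $\rho(x,t)=x-tv$. For $t\le1$ this gives

$$\|\rho(x,t)-z^{k+1}\|\le(1-t\mu)\|e\|+(1-t)\|d^k\|. \tag{5.1}$$

For small $\delta'$ we also have $B_\ell(x',x)<c_0\|x'-x\|^2$ whenever $x'\in\mathbb B(z^{k+1},\delta')$.

Choose $K\ge1$ so that the right side of (5.1) is less than $\delta'$ for all $t\in[\bar t_K,1]$. A run with $x^K\in\mathbb B(z^0,\delta')$ and $t_K=\bar t_K$ then visits these balls in order and passes every later test. By (5.1) and $\bar t_k\to1$, it approaches the cycle.

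**Part 2: reaching the cycle.** Put $\lambda=1/\bar t_{K-1}>1$ and $s_{i+1}=(1-\bar t_i\lambda)s_i$, where $s_0>0$ is large. Then $s_0>\dots>s_{K-1}>s_K=0$. To each point $\hat z^i=(z^0,s_i)$, $i<K$, attach for all $j$ the quadratic with value $\lambda s_i^2/2$ and gradient $(0,\lambda s_i)$ at that point, and Hessian $\mu I$.

Consider two of our points with last coordinates $s\ne s'$. On the $2\delta$-ball about either point, its own quadratic exceeds the other by $\frac{\lambda-\mu}2(s-s')^2+\mathcal O(s_0)$. This is positive for large $s_0$.

With these gradients, the run from $\hat z^0$ passes through the points $\hat z^i$ and reaches $z^0$ at iteration $K$. The ratio $t_iB_\ell/\|x^{i+1}-x^i\|^2$ equals $\bar t_i\lambda<1$ for $i<K-1$. For $i=K-1$ it tends to $1$ as $s_0\to\infty$. Thus all tests hold strictly. By continuity, nearby starting points also give $x^K\in\mathbb B(z^0,\delta')$ and $t_K=\bar t_K$.

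**Part 3: the functions.** For a cycle, let $G_j$ be the maximum of all the quadratics with index $j$, convolved with an even $C^\infty$ probability density supported in $\mathbb B(0,\delta)$. It has the required gradients on the $\delta$-balls. Up to a constant, $G_j-\frac\mu2\|\cdot\|^2$ is a mollified convex piecewise affine function. Hence $G_j$ is strongly convex with bounded Hessian.

For a local cycle, the polygon and the vertical path of Part 2 form an embedded graph. For each edge, apply the same construction to the two quadratics at its endpoints. The functions of adjacent edges agree on the $\delta$-ball about their common vertex. Take $\delta'$ so small that the $3\delta'$-neighbourhoods of distinct edges meet only inside such balls. This choice does not depend on $K$ or on the large number $s_0$.

The functions then patch together on these neighbourhoods. Multiply the result by a smooth cutoff supported there and equal to $1$ on the $2\delta'$-neighbourhood of the graph. Each step lies in the $\delta'$-neighbourhood of an edge, where $G_j$ is convex. □

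**Theorem 5.3.** *In each of the following cases, and for all choices of the other parameters, AMPG$\ell$ cycles on a problem in $\mathbb R^4$ with $m$ smooth strongly convex objectives:*

1. *$\ell=1$, $m\ge1$ and $c_0>1$;*
2. *$\ell=2$, $m\ge1$ and $c_0>\sqrt2$;*
3. *$\ell=2$, $m\ge2$ and $c_0\ge1.397$.*

*Proof.* Repeating an objective does not change the algorithm, so it suffices to treat the smallest $m$.

For cases 1 and 2, take $N=4$ and

$$z^k=\Big(\cos\frac{k\pi}2,\ \sin\frac{k\pi}2,\ (-1)^k\epsilon\Big),\qquad f^k=0,\qquad g^k=d^k.$$

For $i=k+1,k+2,k+3$, the numbers $\langle d^k,z^k-z^i\rangle$ are $2+4\epsilon^2$, $2$ and $4\epsilon^2$. So (C2) holds. Moreover, $\beta_1=(1+4\epsilon^2)/(1+2\epsilon^2)$ and $\beta_2=\sqrt{2\beta_1}$. Apply Lemma 5.2 with a small $\epsilon>0$.

For case 3, take $N=6$, $z^0=0$, $d^{k+3}=-d^k$ and

$$d^0=(100,4,0),\qquad d^1=(0,100,4),\qquad d^2=(4,0,100).$$

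The table gives the data of the first objective, followed by the numbers $f_1^i-\langle g_1^k,z^i\rangle$.

| $k$ | $f_1^k$ | $g_1^k$ | $i=0$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ | $i=5$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 0 | $d^0$ | **0** | 9606 | 9596 | 9586 | 40 | 10 |
| 1 | −410 | $d^1$ | 0 | **−10** | 9596 | 9586 | 9656 | 10 |
| 2 | −820 | $d^2$ | 0 | −10 | **−20** | 9586 | 9656 | 9626 |
| 3 | −1230 | $(-100,-16,8)$ | 0 | −10474 | −12452 | **−12462** | −1928 | 10 |
| 4 | −760 | $(9,-100,-14)$ | 0 | 90 | −10376 | −12150 | **−12180** | −1754 |
| 5 | −390 | $(7,8,-101)$ | 0 | 322 | 308 | −10174 | −10436 | **−10462** |

In each row the unique minimum occurs at $i=k$, which is (C2). Define the second objective by $f_2^k=f_1^{k+3}$ and $g_2^k=-g_1^{k+3}$. It satisfies (C2) because $z^{k+3}=z^3-z^k$.

For $k=3,4,5$, the products $\langle g_1^k,d^k\rangle$ are $10064$, $10056$ and $10072$. They exceed $\|d^k\|^2=10016$, and (C1) follows by symmetry. Finally, the values of $\|g_1^{k+1}-g_1^k\|^2$ are

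$$19232,\quad19232,\quad19536,\quad19421,\quad19237,\quad18866.$$

Thus $\beta_2^2=19536/10016<1.397^2$, and Lemma 5.2 applies. □

The next result shows that $\gamma_m$ cannot be increased in Theorem 4.1(a).

**Theorem 5.4.** *Let $m\ge1$ and $c_0>\gamma_m$. For all choices of the other parameters, AMPG2 cycles on a problem in $\mathbb R^5$ whose $m$ objectives are smooth, compactly supported, and convex on every segment $[x^k,x^{k+1}]$ of the cycling runs.*

*Proof.* Choose $\alpha\in2\pi\mathbb Q$ with $b=2\sin(\alpha/2)\in(\gamma_m,c_0)$. Let $N$ be a large multiple of $m$ with $N\alpha\in2\pi\mathbb Z$. In $\mathbb C^2=\mathbb R^4$ put

$$z^k=(Ae^{\mathrm i\alpha k},A'e^{2\pi\mathrm ik/N}).$$

Choose $A,A'>0$ so that $d^k=(u^k,v^k)$ satisfies $|u^k|^2=1-1/N$ and $|v^k|^2=1/N$. The polygon is simple because it projects onto a regular $N$-gon. As $N\to\infty$,

$$\|d^k\|=1,\qquad\langle z^k,d^k\rangle=\tfrac12,\qquad\|z^k\|=\mathcal O(\sqrt N),\qquad\|d^{k+1}-d^k\|=b+o(1).$$

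The vectors $w^k=bz^k+(1-b/2+1/N)N(0,v^k)$ therefore satisfy

$$\langle w^k,d^k\rangle=1+1/N,\qquad w^{k+1}-w^k=-bd^k+o(1),\qquad\|w^k\|=\mathcal O(\sqrt N).$$

Split $\mathbb Z_N$ into $m$ equal arcs $I_j$ and define

$$\theta_j^k=\min\{1,N^{-3/4}\operatorname{dist}(k,I_j)\},\qquad g_j^k=(1-\theta_j^k)d^k+\theta_j^kw^k.$$

Then (C1) holds and $\beta_2\le b+o(1)$. Moreover,

$$\langle g_j^{k+1},d^k\rangle=(1-\theta_j^{k+1})(1-b^2/2)+\theta_j^{k+1}(1-b)+o(1).$$

For large $N$ these numbers are less than $1$, and their mean over $k$ tends to $Q(b)/m<0$. On the other hand, $\langle g_j^k,d^k\rangle\ge1$. We can therefore choose differences

$$f_j^k-f_j^{k+1}\in\big(\langle g_j^{k+1},d^k\rangle,\ \langle g_j^k,d^k\rangle\big)$$

with sum zero. This is (C2) for consecutive points, and Lemma 5.2 applies. □

## 6. The threshold of AMPG2 for many objectives

We now construct cycles with $\beta_2$ close to $1$ for which (C2) holds between all pairs of points. We take $N=m$. Each objective will determine one step per period, and its values on the cycle will be almost affine.

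**Lemma 6.1.** *Let $U$ be orthogonal with $U^N=I$, and let the points $z^k=U^kz^0$, $k\in\mathbb Z_N$, be distinct. Suppose that vectors $\nu^k$ satisfy $\nu^0=0$ and, for all $i,k$,*

$$\langle\nu^k,d^k\rangle=\|d^k\|^2-\langle d^0,d^k\rangle,\qquad\langle\nu^k,z^k-z^i\rangle\ge0. \tag{6.1}$$

*If $\|\nu^{k+1}-\nu^k\|<c\|d^0\|$ for all $k$, there is a cycle with $N$ objectives and $\beta_2<c$.*

*Proof.* Put $g^0=d^0$ and $f^0=\langle d^0,z^0\rangle$. For $k\ne0$ and a small $\epsilon>0$, put

$$g^k=d^0+\nu^k+\epsilon z^k,\qquad f^k=\langle d^0,z^k\rangle+\epsilon^2.$$

All $z^k$ have the same norm, so $\langle z^k,z^k-z^i\rangle=\frac12\|z^k-z^i\|^2$. Thus $\langle g^k,d^k\rangle=(1+\epsilon/2)\|d^k\|^2$ for $k\ne0$. The gap in (C2) equals $\epsilon^2$ for $k=0$ and is at least $\frac\epsilon2\|z^k-z^i\|^2-\epsilon^2>0$ otherwise. The data $g_j^k=U^jg^{k-j}$ and $f_j^k=f^{k-j}$ form the required cycle. □

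We first solve (6.1) in a family of simple spaces. Let $M=\lfloor N/20\rfloor$ and let $1\le R\le M$ be an integer. Let $X_R$ be the space of real functions on $\mathbb Z_N$ with inner product $\langle u,v\rangle_R=\frac1R\sum_iu(i)v(i)$. Put

$$(Uu)(i)=u(i-1),\qquad d^k=\mathbf 1_{\{k+1,\dots,k+R\}}-R/N.$$

Since $d^0$ has zero sum, $d^0=z^0-Uz^0$ for some $z^0$. The points $z^k=U^kz^0$ are distinct because the $d^k$ are.

Let $\chi(v)=(1-v/4)_+^4$ for $v\ge0$, and let $\Pi$ be the projection onto $[0,R]$. For integers $1\le p\le M$ and $i\in\mathbb Z$, define

$$E_p(i)=\chi\Big(\frac{|i-\Pi(i)|}p\Big),\qquad e_p=\frac1N\sum_iE_p(i),\qquad\xi_p=\frac1{2(1-e_p)},\qquad a_p=\min\Big\{1,\frac pR\Big\},$$

$$b_p(i)=a_p\Big(\Pi(i)-\frac R2+\xi_p\Big)E_p(i).$$

The function $E_p$ is supported in $(-4M,5M)$. Hence $e_p<1/2$, and we may regard $b_p$ as an element of $X_R$. Set $a_0=0$, $b_0=0$ and

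$$\nu^k=U^kb_{p(k)},\qquad p(k)=\min\{|k|,M\},$$

where $|k|$ is the cyclic distance from $k$ to $0$.

**Lemma 6.2.** *These vectors satisfy (6.1) in $X_R$.*

*Proof.* The case $k=0$ is trivial, so let $p=p(k)\ge1$. For $|s|\le N/2$,

$$\sigma(s):=\langle\nu^k,d^{k+s}\rangle_R=a_p\big[A(s)+\xi_p(P(s)-e_p)\big],$$

where

$$A(s)=\frac1R\sum_{i=s+1}^{s+R}\Big(\Pi(i)-\frac R2\Big)E_p(i),\qquad P(s)=\frac1R\sum_{i=s+1}^{s+R}E_p(i).$$

We used that $(\Pi-R/2)E_p$ has zero sum and that these windows meet no other periodic copy of the support. Since $A(0)=1/2$ and $P(0)=1$, we get $\sigma(0)=a_p=\min\{1,|k|/R\}$. This is the equality in (6.1).

Let $s\le-1$. Since $P\le1$, we have $\xi_p(P-e_p)\le P/2$. Therefore

$$\frac{\sigma(s)}{a_p}\le A(s)+\frac{P(s)}2=\frac1R\sum_{i=s+1}^{s+R}\Big(\Pi(i)-\frac{R-1}2\Big)E_p(i)\le0. \tag{6.2}$$

Indeed, the terms with $i<0$ are nonpositive. The other indices form an initial segment of $\{0,\dots,R-1\}$, over which the sum is also nonpositive. Thus $\langle\nu^k,z^k-z^{k-q}\rangle_R=-\sum_{s=-q}^{-1}\sigma(s)\ge0$ for $1\le q\le N/2$.

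The reflection $i\mapsto R-i$ gives $A(-1-s)=-A(s)$ and $P(-1-s)=P(s)$. By (6.2), $A(s)\ge0$ for $s\ge0$. On $s\ge0$, the function $P$ is nonincreasing, has sum $Ne_p/2$, and vanishes for $s\ge5M$. The mean of its first $q\le N/2$ values is therefore at least $e_p$. Hence $\langle\nu^k,z^k-z^{k+q}\rangle_R=\sum_{s=0}^{q-1}\sigma(s)\ge0$. □

The increments of $\nu^k$ are governed by the function

$$h(u)=\begin{cases}u^2+\dfrac67u-\dfrac{11}{12},&0<u\le1,\\[2mm]\dfrac{26}{63u},&u>1.\end{cases}$$

**Lemma 6.3.** *There is an absolute constant $C_0$ with the following property. If $p(k)\ne p(k+1)$ and $\bar p$ is the larger of the two, then*

$$\|\nu^{k+1}-\nu^k\|_R^2\le1+h(\bar p/R)+\frac{C_0}{\max\{R,\bar p\}}.$$

*Otherwise $p(k)=p(k+1)=M$ and $\|\nu^{k+1}-\nu^k\|_R^2\le1+C_0R/M$.*

*Proof.* Write $p=p(k)$, $p'=p(k+1)=p+\varsigma$ and $w(i)=b_{p'}(i-1)-b_p(i)$. We must estimate $\frac1R\sum_iw(i)^2$. If $p=p'=M$, then $w=-1$ on $\{1,\dots,R\}$. Elsewhere $w$ has $\mathcal O(M)$ nonzero entries of size $\mathcal O(R/M)$. This proves the second assertion.

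Now let $\varsigma=\pm1$ and $u=\bar p/R$. The difference $E_{p'}-E_p$ has $\mathcal O(\bar p)$ nonzero entries of size $\mathcal O(1/\bar p)$. Hence $\xi_{p'}-\xi_p=\mathcal O(1/N)$, with the convention $\xi_0=\xi_1$ when $\bar p=1$.

For $1\le i\le R$ we have

$$w(i)=-a_{p'}+(a_{p'}-a_p)(i-R/2)+a_{p'}\xi_{p'}-a_p\xi_p.$$

If $u\le1$, this equals $-u+\varsigma(i/R-1/2)+\mathcal O(1/R)$, and these indices contribute $u^2+1/12+\mathcal O(1/R)$. If $u>1$, it equals $-1+\mathcal O(1/N)$, and they contribute $1+\mathcal O(1/N)$.

At distance $y\ge0$ to the right $(+)$ or to the left $(-)$ of $[0,R]$,

$$b_p=\Big(\pm\frac12+\frac{\xi_p}R\Big)\Phi(y,p),\qquad\Phi(y,p)=\min\{p,R\}\,\chi(y/p).$$

Let $\bar p\ge2$. For second argument between $p$ and $p'$, the first derivatives of $\Phi$ are $\mathcal O(\min\{\bar p,R\}/\bar p)$ and its second derivatives are $\mathcal O(1/\bar p)$. So the $\mathcal O(\bar p)$ remaining nonzero entries are

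$$w=\tfrac12\big(-\partial_y\Phi\pm\varsigma\,\partial_p\Phi\big)(y,\bar p)+\mathcal O(1/\bar p),$$

where $\partial_p$ is the left derivative. This formula is trivially true for $\bar p=1$, since all its terms are then bounded.

The mixed products cancel between the two sides. Replacing the sum by an integral, these entries contribute

$$\frac1{2R}\int_0^\infty\big((\partial_y\Phi)^2+(\partial_p\Phi)^2\big)\,dy+\mathcal O\Big(\frac1{\max\{R,\bar p\}}\Big).$$

We have $\int_0^\infty\chi^2=4/9$, $\int_0^\infty\chi'^2=4/7$ and $\int_0^\infty v^2\chi'^2=16/63$. The main term is therefore

$$\frac u2\int_0^\infty\big(\chi'^2+(\chi-v\chi')^2\big)\,dv=\frac67u\quad(u\le1),\qquad\frac1{2u}\int_0^\infty(1+v^2)\chi'^2\,dv=\frac{26}{63u}\quad(u>1).$$

Adding the two contributions proves the lemma. □

A single space $X_R$ does not suffice, since $h$ takes positive values. However, $h$ is negative near zero, so spaces with large $R$ can compensate for those with small $R$.

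**Theorem 6.4.** *There is an absolute constant $C$ with the following property. For every $m$, every $c_0>1+C/\sqrt m$ and all choices of the other parameters, AMPG2 cycles on a problem with $m$ smooth strongly convex objectives, in a dimension depending on $m$.*

*Proof.* By Theorem 5.3, we may assume that $N=m$ is large. Put $I(u)=\int_0^uh(v)v^{-1/2}\,dv$. The function $h$ changes sign once, from negative to positive. Moreover, $I(u)\sim-\frac{11}6\sqrt u$ as $u\to0$, and

$$I(\infty)=\frac25+\frac47-\frac{11}6+\frac{52}{63}=-\frac{23}{630}<0.$$

Hence $I(u)\le-\kappa\min\{1,\sqrt u\}$ for some $\kappa>0$. For positive integers $p$ and $R_0$, with $q=\max\{p,R_0\}$, it follows that

$$\int_{R_0}^\infty R^{-3/2}h(p/R)\,dR=p^{-1/2}I(p/R_0)\le-\kappa q^{-1/2}.$$

The corresponding sum over integers differs from this integral by at most the total variation of the integrand. The integrand equals $\frac{26}{63p}R^{-1/2}$ for $R<p$. Its variation on $[q,\infty)$, including the jump at $p$, is $\mathcal O(q^{-3/2})$. So the total variation is $\mathcal O(q^{-1}R_0^{-1/2})$. The same bound holds for $\sum_{R\ge R_0}R^{-3/2}/\max\{R,p\}$. Since $q^{-1}R_0^{-1/2}\le q^{-1/2}/R_0$, we can fix an absolute $R_0$ such that

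$$\sum_{R\ge R_0}R^{-3/2}\Big(h(p/R)+\frac{C_0}{\max\{R,p\}}\Big)\le0\quad\text{for all }p\ge1. \tag{6.3}$$

Take the direct sum of $X_{R_0},\dots,X_M$ with inner product $\sum_RR^{-3/2}\langle\cdot,\cdot\rangle_R$, and define $U$, $z^k$ and $\nu^k$ componentwise. Then (6.1) holds by Lemma 6.2. Put $W=\sum_{R=R_0}^MR^{-3/2}\ge R_0^{-3/2}$. Since $\|d^0\|_R^2=1-R/N$, we have

$$\|d^0\|^2=W-\mathcal O(N^{-1/2}).$$

As $h\ge-1$, omitting the terms $R>M$ increases the sum in (6.3) by at most $\mathcal O(N^{-1/2})$. Also $\sum_{R\le M}R^{-1/2}/M=\mathcal O(N^{-1/2})$. Both cases of Lemma 6.3 therefore give

$$\|\nu^{k+1}-\nu^k\|^2\le W+\mathcal O(N^{-1/2})\quad\text{for all }k.$$

Lemma 6.1 produces a cycle with $\beta_2<1+C/\sqrt N$, and Lemma 5.2 completes the proof. □

Theorems 3.1 and 4.1(b) give the lower bounds in (1.2), and Theorems 5.3 and 6.4 give the upper bounds.

## 7. Conclusions

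We have shown that the two tests of [1] have different stability limits on convex problems. The threshold of AMPG1 is $1$ for every number of objectives. The threshold of AMPG2 is $\sqrt2$ for one objective, drops when a second is added, and tends to $1$ without reaching it. When the differentiable terms are only convex along the steps, it equals $1-m+\sqrt{m^2+1}$.

Two questions remain open. For convex problems, we have located $\tau_2(m)-1$ only between the orders $1/m$ and $1/\sqrt m$. By Theorem 5.4, a better lower bound must use convexity beyond the individual steps. Also, for $1<c_0\le\gamma_m$, we have proved convergence of the whole sequence of iterates only under strong convexity.
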